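\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\bn}[1]{\|#1\|_{\mathrm{burst}}}

\title{\textbf{The Last Iterate of AdaGrad Converges Out of Order: Bursts, Sorted Rates, and Checkpoints}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}\maketitle

\begin{abstract}
Ou and Wang showed that the last iterate of AdaGrad has no universal rate on smooth convex problems, even with sub-Gaussian noise and bounded iterates. We determine which error sequences can occur. A burst schedule is an ordered family of time intervals whose $n$th member lasts at most $n$ steps and carries error $1/n$. When the noise has more than two moments, the expected errors of every instance with bounded iterates lie below a constant multiple of a \textbf{mixture of burst schedules}. Conversely, every mixture is attained, up to a constant, by one fixed scalar instance. We also prove that the \textbf{sorted} expected errors decay at the optimal rate $O(1/\sqrt k)$ under the ABC condition. For AdaGrad-Norm with bounded noise and no stability assumption, the sorted rate is $\Theta(\log k/\sqrt k)$. Finally, the best random choice among $m$ checkpoints of a run of length $T$ has worst-case error $\Theta(T^{-1/2}+\log(2m)/m)$.
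\end{abstract}
\clearpage\tableofcontents\clearpage

\section{Introduction}
The stepsizes of AdaGrad \cite{duchi,mcmahan} and AdaGrad-Norm \cite{ward} shrink only when nonzero gradients arrive. An oracle can therefore wait, and release its noise while the stepsize is still large. Ou and Wang \cite{ou} used this to prove that every prescribed rate $r_T\to0$ is violated by the last iterate on some fixed smooth convex instance with sub-Gaussian noise and bounded iterates. On the same class, they bound the mean of the first $T$ expected errors by $O(1/\sqrt T)$.

These two facts leave most of the error sequence undetermined. The average bound allows a constant error at infinitely many times, whereas the counterexample releases a single pulse. We ask: \emph{which sequences can the expected last-iterate errors of one fixed instance exceed at all times simultaneously?} In particular, can the oracle create more bad iterates than the rate $1/\sqrt t$ has, or can it only postpone them?

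Our main result answers this up to constant factors. Cut the sequence $1/\sqrt t$ into consecutive pieces, the $n$th having length $n$ and height of order $1/n$. The oracle can delay these pieces by arbitrary amounts while preserving their order, it can shorten or skip them, and it can randomize these choices. Every attainable error sequence is dominated by one obtained in this way. Consequently, the optimal rate reappears once the errors are sorted, and only $O(\varepsilon^{-2})$ iterates of the entire infinite run have expected error above $\varepsilon$.

The characterization also has a dual form, which gives the worst-case error of every stopping time drawn independently of the run. The two theorems of \cite{ou} quoted above correspond to a point mass and to the uniform law. The remaining results identify how much randomization is needed between these extremes, and what changes when the moment or stability assumptions are weakened.

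\subsection{Our contributions}
The results are collected in Table~\ref{tab}. The first four hold for both algorithms.
\begin{enumerate}[leftmargin=*]
\item \textbf{A characterization of last-iterate errors.} Theorem~\ref{thm:main} matches error sequences with mixtures of burst schedules, without logarithmic loss in either direction.
\item \textbf{An optimal sorted rate.} Theorem~\ref{thm:sorted} bounds the mean error over \emph{any} $k$ times by $O(k^{-1}+\sqrt{C/k})$, with explicit constants. The bound in \cite{ou} covers the times $1,\dots,k$.
\item \textbf{The number of checkpoints needed.} By Theorem~\ref{thm:check}, a randomly chosen checkpoint can attain the rate $1/\sqrt T$ exactly when there are $\Omega(\sqrt T\log T)$ checkpoints to choose from.
\item \textbf{A sharp moment condition.} Theorem~\ref{thm:variance} shows that the characterization fails under finite variance, although the sorted rate survives.
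\item \textbf{A sorted rate without bounded iterates.} For AdaGrad-Norm with bounded noise, Theorem~\ref{thm:free} gives the tight rate $\log k/\sqrt k$.
\end{enumerate}

\begin{table}[t]
\centering\small
\begin{tabularx}{\linewidth}{@{}lXll@{}}
\toprule
Theorem & Assumptions & Quantity & Result\\
\midrule
\ref{thm:main} & $p>2$ moments, bounded iterates & Whole error sequence & Burst mixtures\\
\ref{thm:sorted} & ABC, bounded iterates & $k$th largest error & $O(k^{-1}+\sqrt{C/k})$\\
\ref{thm:check} & $p>2$ moments, bounded iterates & One of $m$ checkpoints & $\Theta(T^{-1/2}+\frac{\log 2m}{m})$\\
\ref{thm:variance} & Finite variance, bounded iterates & Whole error sequence & No burst bound\\
\ref{thm:free} & Bounded noise, AdaGrad-Norm & $k$ largest errors & $\Theta(\log k/\sqrt k)$\\
\bottomrule
\end{tabularx}
\caption{Summary for smooth convex objectives. All errors are expected objective gaps of individual iterates. The last row refers to the mean of the $k$ largest.}\label{tab}
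\end{table}

\subsection{Related work}
\paragraph{The last iterate of AdaGrad.}
The closest work is \cite{ou}, whose oracle model we adopt. Our lower bounds borrow its delayed pulses and its constant-magnitude oracle. For deterministic nonsmooth problems, Preobrazhenskaia et al.\ \cite{preob} also postpone the nonzero gradients, and prove that the best horizon-dependent polynomial tuning of AdaGrad-Norm gives a last-iterate rate of $T^{-1/4}$. Average-iterate bounds for AdaGrad-Norm without bounded iterates appear in \cite{attia,liu}. We know of no earlier horizon-free bound on the number of suboptimal iterates under persistent noise, and of no description of the attainable error sequences.

\paragraph{Prescribed stepsizes.}
For projected SGD with steps $1/\sqrt t$ on Lipschitz convex problems, the last-iterate rate is $\log T/\sqrt T$ \cite{shamir,harvey}, even in dimension one \cite{beretta}. Kornowski and Shamir \cite{kornowski} show that the best anytime schedule has rate $\sqrt{\log T/T}$, and ask how dense the optimal stopping times can be. Their question takes the worst instance separately at each time. We fix the instance first, and our stepsizes are controlled by the oracle.

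\paragraph{Proof techniques.}
Comparing with an earlier iterate and telescoping the resulting means is the method of Shamir and Zhang \cite{shamir}; moving comparators were developed in \cite{zamani}. The Moreau envelope is a standard potential in weakly convex optimization \cite{davis}, including in adaptive metrics \cite{alacaoglu}. We absorb the correlation between gradient and stepsize in the manner of \cite{ward}. The other tools come from harmonic analysis. Lemma~\ref{lem:sun} is a form of Riesz's rising sun argument \cite{riesz} and parallels Lerner's weighted inequality for the sharp maximal function \cite{lerner}. Lemma~\ref{lem:sort} is a one-sided analogue of a rearrangement inequality of Bennett, DeVore, and Sharpley \cite{bds}. The norm \eqref{eq:norm} is an interval version of Garling's sequence norm \cite{garling}.

\section{Preliminaries and setup}
\paragraph{Problem and notation.}
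Let $f:\mathbb R^d\to\mathbb R$ be convex with a minimizer $x^\star$, and put
\[
 \Delta(x)=f(x)-f(x^\star),\qquad \Delta_t=\Delta(x_t),\qquad F_t=\E[\Delta_t].
\]
Time intervals consist of consecutive integers. A \emph{weight} is a finitely supported sequence $w=(w_t)_{t\ge1}$ with $w_t\ge0$, and $w(I)=\sum_{t\in I}w_t$. We write $H_m=\sum_{n\le m}1/n$.

\paragraph{Oracle and filtration.}
The point $x_1$ is deterministic, the oracle returns $g_t=\nabla f(x_t)+\xi_t$, and $\cF_t=\sigma(g_1,\dots,g_t)$. The law of $\xi_t$ can depend on $t$ and on the past. Assumption~\ref{a:base} is always in force, and the others are invoked by name.

\begin{assumption}[Smoothness and unbiasedness]\label{a:base}
The gradient of $f$ is $L$-Lipschitz, and $\E[\xi_t\mid\cF_{t-1}]=0$.
\end{assumption}
\begin{assumption}[Moment of order $p$]\label{a:p}
$\E[\|\xi_t\|^p\mid\cF_{t-1}]\le\sigma^p$. For $p=\infty$ this means $\|\xi_t\|\le\sigma$ almost surely.
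\end{assumption}
\begin{assumption}[ABC condition]\label{a:abc}
$\E[\|g_t\|^2\mid\cF_{t-1}]\le A\Delta_t+B\|\nabla f(x_t)\|^2+C$, where $A,B,C\ge0$.
\end{assumption}
The sub-Gaussian condition of \cite{ou} implies Assumption~\ref{a:p} with $p=4$ after doubling $\sigma$. Since $\|\nabla f\|^2\le2L\Delta$, Assumption~\ref{a:abc} gives $\E\|g_t\|^2\le QF_t+C$ with $Q=A+2LB$.

\paragraph{Algorithms.}
Split the coordinates into $q$ groups, and let a subscript $i$ select the $i$th group. Given $b_0,\eta>0$, the update is
\[
 b_{t,i}^2=b_0^2+\sum_{s\le t}\|g_{s,i}\|^2,\qquad x_{t+1,i}=x_{t,i}-\eta\,g_{t,i}/b_{t,i}.
\]
AdaGrad-Norm is the case $q=1$, and coordinate-wise AdaGrad is the case $q=d$. The increments $\delta_{t,i}=b_{t,i}-b_{t-1,i}$ satisfy
\begin{equation}\label{eq:delta}
 \delta_{t,i}\le\|g_{t,i}\|^2/b_{t,i}\le2\delta_{t,i},\qquad \delta_{t,i}\le\|g_{t,i}\|.
\end{equation}
Let $\cI_p$ be the class of infinite-horizon instances that satisfy Assumptions~\ref{a:base} and~\ref{a:p} and have $\|x_t-x^\star\|\le D$ almost surely for all $t$. A scalar instance embeds in any dimension by adding inert coordinates. The letters $c,K$ denote positive constants that may change from line to line and depend only on $L,\sigma,b_0,\eta,D,p,q$. For AdaGrad-Norm they are therefore dimension-free.

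\paragraph{Bursts.}
A family of intervals is \emph{ordered} if every element of an earlier member precedes every element of a later one. Empty members are allowed. A \emph{burst schedule} is an ordered family $I_1,I_2,\dots$ of intervals of positive integers with $|I_n|\le n$. Its \emph{profile} is $\varphi(t)=1/n$ for $t\in I_n$, and $\varphi(t)=0$ outside the bursts. For a weight $w$, define
\begin{equation}\label{eq:norm}
 \bn{w}=\sup_{\varphi}\sum_t w_t\varphi(t)=\sup_{(I_n)}\sum_{n\ge1}\frac{w(I_n)}n.
\end{equation}
The schedule with no gaps, $I_n=(n(n-1)/2,\,n(n+1)/2]$, has $\varphi(t)\ge1/(2\sqrt t)$.

\section{Main results}
We begin with the characterization and then give the sorted rate, which holds under weaker assumptions. After an application to checkpoints, we examine the roles of the moment condition and of bounded iterates.

\subsection{Last-iterate errors are governed by burst schedules}
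\begin{theorem}[Characterization of error sequences]\label{thm:main}
Fix $L,\sigma,b_0,\eta,D>0$ and $p\in(2,\infty]$. There are $c,K>0$ with the following properties.
\begin{enumerate}
\item For every instance in $\cI_p$, there is a random burst schedule such that
\[
 F_t\le K\sum_{n\ge1}\frac{\mathbb P(t\in I_n)}n\qquad\text{for all }t\ge1.
\]
\item For every random burst schedule, there is a scalar instance in $\cI_\infty$ such that
\[
 F_t\ge c\sum_{n\ge1}\frac{\mathbb P(t\in I_n)}n\qquad\text{for all }t\ge1.
\]
Its objective and initial point do not depend on the schedule.
\item For every weight $w$,
\begin{equation}\label{eq:dual}
 c\,\bn{w}\le\sup_{\cI_p}\sum_t w_tF_t\le K\,\bn{w}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
When the accumulator is of order $n$, a run of $n$ noisy steps builds an error of order $1/n$ and raises the accumulator by a constant. This gives part~2. For the upper bound, a Moreau envelope shows that an accumulator increment $\delta$ at level $b$ costs $O(\delta\min\{1,h/b\})$ over the next $h$ steps. A rising sun decomposition converts this interval estimate into a bound by a maximal function of $w$, restricted to windows of length at least $b$. We bound that maximal function by $\bn w$, using $p>2$ to control large jumps of the accumulator. Part~1 follows by separation and compactness. Appendix~\ref{app:main} contains the proof.
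\end{proof}

\begin{remark}
Thus a sequence $r_t\ge0$ satisfies $r_t=O(F_t)$ on some fixed instance if and only if $r_t=O(\E[\varphi(t)])$ for some random schedule, with constants uniform in $t\ge1$. The absence of a universal rate \cite[Theorem~3.1]{ou} uses only the first burst: take $I_1=\{T_j\}$ with probability proportional to $j^{-2}$, and let the times $T_j$ grow quickly.
\end{remark}

\subsection{An optimal rate after sorting}
\begin{theorem}[Sorted last-iterate rate]\label{thm:sorted}
Suppose that Assumption~\ref{a:abc} holds and that $\|x_{t,i}-x_i^\star\|\le D_i$ almost surely for all $t,i$. Set $\Gamma_i=2D_i^2/\eta+\eta$, $\Gamma=(\sum_i\Gamma_i^2)^{1/2}$, and $\beta_0=\sqrt q\,b_0$. Every deterministic set $S$ of $k$ times satisfies
\begin{equation}\label{eq:sorted}
 \frac1k\sum_{t\in S}F_t\le\frac{8\Gamma^2Q+2\Gamma\beta_0}{k}+6\Gamma\sqrt{\frac Ck}.
\end{equation}
In particular, $F_t\to0$, and for every $\varepsilon>0$,
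\begin{equation}\label{eq:count}
 \#\{t\ge1:F_t>\varepsilon\}\le\frac{16\Gamma^2Q+4\Gamma\beta_0}{\varepsilon}+\frac{144\Gamma^2C}{\varepsilon^2}.
\end{equation}
\end{theorem}
\begin{proof}[Proof sketch]
Split the times of the $j$ largest errors into maximal intervals. On each interval, apply the regret inequality against the iterate just before it. The total cost is the growth of the accumulators over at most $2j$ times, which is $O(\sqrt j)$ wherever these times lie. This bounds the difference between consecutive sorted means, and these differences are summable. See Appendix~\ref{app:sorted}.
\end{proof}

\begin{remark}
The order $1/\sqrt k$ is attained by the schedule with no gaps. The choice $S=\{1,\dots,T\}$ recovers \cite[Theorem~3.14]{ou} up to absolute constants. For a late window, the usual comparison with $x^\star$ costs a term proportional to the whole accumulator, whereas \eqref{eq:sorted} depends only on the number of times used.

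A probability weight with $\max_tw_t\le1/k$ is a mixture of uniform laws on $k$-point sets. By convexity, \eqref{eq:sorted} therefore also bounds $\E[\Delta(\sum_tw_tx_t)]$. For example, the average of the last $k$ iterates has error $O(1/\sqrt k)$, however small $k$ is compared with $T$.
\end{remark}

\subsection{Random stopping with few checkpoints}
Suppose that the output is $x_\theta$, where $\theta$ is independent of the run. The instance may depend on the law of $\theta$, but not on its value.

\begin{theorem}[Minimax error with $m$ checkpoints]\label{thm:check}
Let $p>2$ and $1\le m\le T$. Taking the infimum over all laws supported on at most $m$ points of $\{1,\dots,T\}$,
\[
 c\left(\frac1{\sqrt T}+\frac{\log 2m}m\right)\le\inf_\theta\sup_{\cI_p}\E[\Delta_\theta]\le K\left(\frac1{\sqrt T}+\frac{\log 2m}m\right).
\]
The uniform law on $m$ equally spaced times attains the upper bound.
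\end{theorem}
\begin{proof}[Proof sketch]
By \eqref{eq:dual}, it suffices to estimate a burst norm. Short bursts meet few equally spaced checkpoints, and long bursts are low. For the lower bound, place one burst on each checkpoint and shift the labels at random. Appendix~\ref{app:check} gives the calculation.
\end{proof}

\begin{remark}
Theorem~\ref{thm:sorted} alone would give $1/\sqrt m$. The improvement to $\log(2m)/m$ for well separated checkpoints reflects the length of a burst: the oracle must spend about $n$ noisy steps to produce error $1/n$, even at a single time.
\end{remark}

\subsection{Finite variance is not enough for the characterization}
\begin{theorem}[Failure at $p=2$]\label{thm:variance}
Fix $L,\sigma,b_0,\eta>0$ and $D\ge\eta$. There is a fixed scalar instance in $\cI_2$ with
\[
 \sup_{w\ne0}\frac{\sum_tw_tF_t}{\bn w}=\infty.
\]
Hence no constant multiple of a mixture of burst profiles dominates its errors.
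\end{theorem}
\begin{proof}[Proof sketch]
A pulse of probability $\pi$ can have size $\sigma/\sqrt\pi$, and then leaves a constant error for order $1/\sqrt\pi$ steps. Spreading the pulse probability harmonically before time $T$ gains a factor $\sqrt{\log T}$ over all burst schedules. A mixture over $T$ gives one fixed instance; see Appendix~\ref{app:variance}.
\end{proof}

\subsection{The sorted rate without bounded iterates}
\begin{theorem}[Unconstrained AdaGrad-Norm]\label{thm:free}
Let $q=1$, $\|x_1-x^\star\|\le D$, and $\|\xi_t\|\le\sigma$ almost surely. With no assumption on later iterates, every deterministic set $S$ of $k$ times satisfies
\[
 \frac1k\sum_{t\in S}F_t\le K\,\frac{\log 2k}{\sqrt k}.
\]
\end{theorem}
\begin{proof}[Proof sketch]
Until the accumulator exceeds $\beta b_0$, the squared distance to $x^\star$ is $O(\log\beta)$ in $L^2$. In the sorting argument for $j$ times, accumulator values much larger than $j$ contribute little. The squared radius can thus be replaced by $\log 2j$, independently of the horizon. Appendix~\ref{app:free} proves both estimates.
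\end{proof}

\begin{remark}
The logarithm is necessary. For fixed parameters and every sufficiently large $k$, Ou and Wang \cite[Theorem~3.10 and Appendix~D]{ou} give a scalar instance with $x_1=x^\star$, $|\xi_t|\le\sigma$, and $\E[\Delta(k^{-1}\sum_{t\le k}x_t)]\ge c\log k/\sqrt k$. By convexity, the set $S=\{1,\dots,k\}$ then attains our bound.
\end{remark}

\section{Conclusion}
With bounded iterates and more than two noise moments, the last iterate of AdaGrad lacks a rate only because errors can be postponed. Up to constants, the extreme error sequences are random delays of the pieces of $1/\sqrt t$. Sorting restores the optimal rate, and the burst norm gives the worst-case error of every independent stopping time.

These results concern expected errors and do not cover stopping rules that inspect the run. Under finite variance, and for AdaGrad-Norm with bounded noise and no stability radius, we have determined the sorted rate but not the full family of error sequences.

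\appendix
\newpage
\section*{APPENDIX}
Appendix~\ref{app:main} proves the characterization, and Appendix~\ref{app:sorted} proves the sorted rate independently of it. Appendices~\ref{app:check} and~\ref{app:variance} estimate the burst norms needed for the next two theorems. Appendix~\ref{app:free} reuses the sorting argument without a stability radius.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Four lemmas give the upper bound in \eqref{eq:dual}. We then deduce part~1, and finally construct the instances of part~2.

For the upper bound we may assume $p<\infty$. With $G=\sigma+LD$, the conditional second and $p$th moments of $\|g_t\|$ are at most $G^2$ and $G^p$. We also replace $f$ by
\[
 f(x)+\frac L2\bigl(\|x-x^\star\|-D\bigr)_+^2 .
\]
This changes neither values nor gradients along the run. The new function is convex and $2L$-smooth, so $\|\nabla f\|^2\le4L\Delta$. Moreover, $\Delta_t\le LD^2/2$, and every point $z$ with $\Delta(z)\le LD^2/2$ has $\|z-x^\star\|\le2D$.

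\subsection{A smoothed interval inequality}
For an integer $h\ge1$ and accumulators $b=(b_i)$, define
\[
 U_h(x,b)=\min_z\Bigl\{h\Delta(z)+\frac2\eta\sum_ib_i\|x_i-z_i\|^2\Bigr\}.
\]

\begin{lemma}\label{lem:step}
For all integers $t,h\ge1$,
\[
 \Delta_t+\E[U_h(x_{t+1},b_t)\mid\cF_{t-1}]\le U_{h+1}(x_t,b_{t-1})+K\sum_i\E\bigl[\delta_{t,i}\min\{1,h/b_{t,i}\}\bigm|\cF_{t-1}\bigr].
\]
\end{lemma}
\begin{proof}
All expectations in this proof are conditional on $\cF_{t-1}$. Write $x,x^+,g,b,b^+,\delta$ for $x_t,x_{t+1},g_t,b_{t-1},b_t,\delta_t$. Let $\hat x$ attain $U_h(x,b)$, and put $y=x-\hat x$. Optimality gives
\begin{equation}\label{eq:opt}
 h\nabla_if(\hat x)=4b_iy_i/\eta .
\end{equation}
Since $\Delta(\hat x)\le\Delta(x)$, we have $\|y\|\le3D$ and $\|\nabla f(\hat x)\|\le K$. Hence $b_i\|y_i\|^2\le Kh$. Set
\[
 v=x^+-x,\qquad\theta_i=\delta_i/b_i^+\in[0,1),\qquad\rho_i=\delta_i\min\{1,h/b_i^+\}.
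\]
By \eqref{eq:delta}, $\|v_i\|^2\le2\eta^2\theta_i$. Call group $i$ \emph{fast} if $b_i^+\le h$, and \emph{slow} otherwise. Thus $\rho_i=\delta_i$ for a fast group and $\rho_i=h\theta_i$ for a slow one.

We test the minimum defining $U_h(x^+,b^+)$ at $\hat x+s$, where $s_i=0$ for fast groups and $s_i=v_i+\theta_iy_i$ for slow groups. Smoothness and \eqref{eq:opt} give
\[
 U_h(x^+,b^+)-U_h(x,b)\le\sum_i\Bigl[\frac{4b_i}\eta\langle y_i,s_i\rangle+hL\|s_i\|^2+\frac2\eta\bigl(b_i^+\|y_i+v_i-s_i\|^2-b_i\|y_i\|^2\bigr)\Bigr].
\]
For a fast group, the bracket equals
\[
 -4\langle y_i,g_i\rangle+\frac2\eta\bigl(\delta_i\|y_i\|^2+b_i^+\|v_i\|^2\bigr)\le-4\langle y_i,g_i\rangle+K\rho_i.
\]
For a slow group, the last term of the bracket is nonpositive, because $b_i^+(1-\theta_i)^2\le b_i$. The middle term is at most $Kh\theta_i$. The first equals $-4(1-\theta_i)\langle y_i,g_i\rangle+4\theta_ib_i\|y_i\|^2/\eta$. In both cases, the bracket is therefore at most
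\[
 -4\langle y_i,g_i\rangle+K\rho_i+4\|y_i\|\,\|g_i\|\,\theta_i\one\{i\text{ slow}\}.
\]
Since $\theta_i^2\one\{i\text{ slow}\}\le\rho_i/h$, Cauchy--Schwarz bounds the expectation of the final term by
\[
 4G\|y_i\|\sqrt{\frac{\E\rho_i}h}\le\frac{4b_i\|y_i\|^2}{\eta h}+\frac{\eta G^2}{b_0}\,\E\rho_i .
\]
The first terms on the right sum to $\langle\nabla f(\hat x),y\rangle$, which is at most $\langle\nabla f(x),y\rangle$ by monotonicity of the gradient. Put $e_h=\Delta(x)-U_h(x,b)/h$. Then $0\le e_h\le\Delta(x)-\Delta(\hat x)\le\langle\nabla f(x),y\rangle$, and unbiasedness yields
\begin{equation}\label{eq:fixedh}
 \E[U_h(x^+,b^+)]\le U_h(x,b)-3e_h+K\sum_i\E\rho_i.
\end{equation}

It remains to change $h$. Let $\hat x'$ attain $U_{h+1}(x,b)$, and let $\alpha=h/(h+1)$. Testing $U_h(x,b)$ at $(1-\alpha)x+\alpha\hat x'$ and using convexity gives $e_h\ge\alpha e_{h+1}$. Consequently,
\[
 U_{h+1}(x,b)-U_h(x,b)=\Delta(x)-(h+1)e_{h+1}+he_h\ge\Delta(x)-(2+1/h)e_h\ge\Delta(x)-3e_h.
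\]
Together with \eqref{eq:fixedh}, this proves the lemma.
\end{proof}

Define $M_0=0$ and $M_t=\E[U_1(x_t,b_{t-1})]$. Smoothness and $\|\nabla f\|^2\le4L\Delta$ give $\Delta(x)\le2\Delta(z)+2L\|x-z\|^2$ for all $x,z$. Hence
\begin{equation}\label{eq:MF}
 M_t\le F_t\le KM_t .
\end{equation}
For $0\le s<t$, sum Lemma~\ref{lem:step} over the times $u=\max\{s,1\},\dots,t-1$, with $h=t-u$. If $s\ge1$, bound the initial potential using $U_{t-s+1}\le(t-s+1)U_1$. If $s=0$, bound it by $K$, using $z=x^\star$. Since $M_u\le F_u$, we obtain
\begin{equation}\label{eq:interval}
 \sum_{v=s+1}^t(M_v-M_s)\le K\one\{s=0\}+K\sum_i\sum_{u=\max\{s,1\}}^{t-1}\E\Bigl[\delta_{u,i}\min\Bigl\{1,\frac{t-u}{b_{u,i}}\Bigr\}\Bigr].
\end{equation}

\subsection{From intervals to arbitrary weights}
For $b>0$, define a forward maximal function by
\[
 \cM_bw(u)=\sup_{\ell\ge1}\frac{w((u,u+\ell])}{\max\{\ell,b\}}.
\]
It is subadditive in $w$ and nonincreasing in $b$.

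\begin{lemma}\label{lem:sun}
Every weight $w$ satisfies
\[
 \sum_tw_tF_t\le K\bn w+K\sum_i\E\sum_{u\ge1}\delta_{u,i}\,\cM_{b_{u,i}}w(u).
\]
\end{lemma}
\begin{proof}
For $v\ge1$ and $\lambda\ge0$, let
\[
 \bar w_v=\max_{t\ge v}\frac{w([v,t])}{t-v+1},\qquad\Phi_v(\lambda)=\max_{t\ge v-1}\sum_{r=v}^t(w_r-\lambda).
\]
The function $\Phi_v$ is convex and piecewise linear. It is positive exactly when $\lambda<\bar w_v$, and $\Phi_v(\lambda)=(w_v-\lambda+\Phi_{v+1}(\lambda))_+$.

Let $\mathcal J_\lambda$ be the family of maximal intervals $(s,t]$ of the finite set $\{v\ge1:\bar w_v>\lambda\}$. Put $h_v(\lambda)=t-v+1$ if $v\in(s,t]\in\mathcal J_\lambda$, and $h_v(\lambda)=0$ otherwise. In the first case $\Phi_{t+1}(\lambda)=0$, so the recursion shows that $t$ attains the maximum defining $\Phi_v(\lambda)$. Thus $\Phi_v'=-h_v$ wherever the derivative exists, and
\begin{equation}\label{eq:Phi}
 \Phi_v(\lambda)=\int_\lambda^\infty h_v(\lambda')\,d\lambda'.
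\end{equation}
We claim that
\begin{equation}\label{eq:sun}
 \sum_vw_vM_v=\int_0^\infty\sum_{(s,t]\in\mathcal J_\lambda}\ \sum_{v=s+1}^t(M_v-M_s)\,d\lambda .
\end{equation}
For $v\ge1$, the coefficient of $M_v$ in the integrand is $1$ when $\lambda<\bar w_v$, and $-h_{v+1}(\lambda)$ otherwise. Its integral is $\bar w_v-\Phi_{v+1}(\bar w_v)$. This equals $w_v$, because
\[
 0=\max_{t\ge v}\sum_{r=v}^t(w_r-\bar w_v)=w_v-\bar w_v+\Phi_{v+1}(\bar w_v).
\]

Now insert \eqref{eq:interval} into \eqref{eq:sun}. The terms $K\one\{s=0\}$ contribute $K\bar w_1\le K\max_tw_t\le K\bn w$. The increment $\delta_{u,i}$ is multiplied by $\int_0^\infty\min\{1,h_{u+1}(\lambda)/b\}\,d\lambda$, where $b=b_{u,i}$. Set $\lambda_0=\cM_bw(u)$. Since $w((u,u+\ell])\le\lambda_0(\ell+b)$ for all $\ell$, we have $\Phi_{u+1}(\lambda_0)\le b\lambda_0$. By \eqref{eq:Phi}, the integral is at most $\lambda_0+\Phi_{u+1}(\lambda_0)/b\le2\lambda_0$. Finally, apply \eqref{eq:MF}.
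\end{proof}

\subsection{A deterministic maximal inequality}
Fix $w$ and write $\psi_k=\cM_{2^k}w$ for $k\ge0$. For an interval $J$, let $S_k(J)$ be the sum of the $4^k$ largest values of $\psi_k$ on $J$, padding with zeros if necessary.

\begin{lemma}\label{lem:max}
Every ordered family of intervals $J_0,J_1,\dots$ satisfies $\sum_k2^{-k}S_k(J_k)\le K\bn w$.
\end{lemma}
\begin{proof}
A \emph{$j$-cell} is an interval $(a2^j,(a+1)2^j]$ with $a\ge0$ an integer. Define
\[
 N_j(J)=2^{-j}\max\{w(J\cap E):E\text{ is a union of at most }2^j\ j\text{-cells}\}.
\]
For every ordered family $(J_j')$,
\begin{equation}\label{eq:cells}
 \sum_jN_j(J_j')\le2\bn w .
\end{equation}
Indeed, the chosen $j$-cells, intersected with $J_j'$, can serve as the bursts with labels in $[2^j,2^{j+1})$.

List the times selected in all the sums $S_k(J_k)$ as $\tau_1<\tau_2<\cdots$, adding later times if the list is finite. A time selected from $J_k$ has rank less than $4^{k+1}$. It therefore lies in $P_j=\{\tau_r:4^j\le r<4^{j+1}\}$ for some $j\le k$. Since $2^{-k}\psi_k\le2^{-j}\psi_j$, it suffices to bound
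\begin{equation}\label{eq:regroup}
 \sum_{j\ge0}2^{-j}\sum_{u\in P_j}\psi_j(u).
\end{equation}
Put $L_i=(\tau_{4^i},\tau_{4^{i+1}}]$. These intervals are ordered, $|L_i|\ge3\cdot4^i=|P_i|$, and for $u\in P_j$,
\[
 \psi_j(u)\le\sum_{i\ge j}\cM_{2^j}(w\one_{L_i})(u).
\]

\emph{Distant intervals: $i\ge j+2$.} A window $(u,u+\ell]$ that meets $L_i$ contains $L_{i-1}$, so $\ell\ge3\cdot4^{i-1}$. It is covered by at most $\ell4^{-i}+3\le5\ell4^{-i}$ families of $2^i$ $i$-cells each. Hence $\cM_{2^j}(w\one_{L_i})(u)\le5\cdot2^{-i}N_i(L_i)$. These terms contribute at most
\[
 15\sum_j\sum_{i\ge j+2}2^{j-i}N_i(L_i)\le K\bn w
\]
to \eqref{eq:regroup}, by \eqref{eq:cells}.

\emph{Nearby intervals: $i\in\{j,j+1\}$.} Let $y_1\ge y_2\ge\cdots$ be the sums of $w\one_{L_i}$ over the $j$-cells. Let $W$ be the sequence that equals the mean of $w\one_{L_i}$ on each $j$-cell. The cells meeting $(u,u+\ell]$ form an interval of length at most $3\max\{\ell,2^j\}$. Therefore
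\[
 \cM_{2^j}(w\one_{L_i})(u)\le3\,(\mathcal HW)(u+1),
\]
where $\mathcal H$ is the uncentered Hardy--Littlewood maximal operator on $\mathbb Z$. Let $W'$ be the restriction of $W$ to its $2^j$ heaviest cells, and put
\[
 Z=\Bigl(2^{-j}\sum_{n\le2^j}y_n^{3/2}\Bigr)^{2/3}.
\]
Then $W\le2^{-j}Z+W'$ and $\|W'\|_{3/2}=2^{j/3}Z$. The classical bound $\|\mathcal HW'\|_{3/2}\le K\|W'\|_{3/2}$ and H\"older's inequality give
\[
 2^{-j}\sum_{u\in P_j}(\mathcal HW)(u+1)\le3Z+K2^{-j}|P_j|^{1/3}2^{j/3}Z\le KZ.
\]
To estimate $Z$, let $0\le m\le j/2$ and $2^{j-2m-2}<n\le2^{j-2m}$. The $n$ heaviest $j$-cells split into at most $2^{j-m}$ cells of order $j-m$. Thus $ny_n\le2^{j-m}N_{j-m}(L_i)$, and so $y_n\le2^{m+2}N_{j-m}(L_i)$. These ranges of $n$ cover $[1,2^j]$. By the triangle inequality,
\[
 Z\le\sum_{m\le j/2}4^{-2m/3}\,2^{m+2}N_{j-m}(L_i)=4\sum_{m\le j/2}2^{-m/3}N_{j-m}(L_i).
\]
For fixed $m$ and fixed $i-j$, the sum of $N_{j-m}(L_i)$ over $j$ is at most $2\bn w$ by \eqref{eq:cells}. Summing the geometric series in $m$ completes the proof.
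\end{proof}

\subsection{Random accumulators}
The next lemma is the only step that requires $p>2$. We fix one group and omit its index.

\begin{lemma}\label{lem:jump}
$\E\sum_{u\ge1}\delta_u\,\cM_{b_u}w(u)\le K\bn w$.
\end{lemma}
\begin{proof}
Let $k_u$ be the least integer $k\ge0$ with $b_u<2^{k+1}$. Then $\cM_{b_u}w\le\psi_{k_u}$; for $k_u=0$, use $\max\{\ell,b_u\}\ge\ell$. The random intervals $J_j=\{u\ge1:k_{u-1}=j\}$ are ordered. For $u\in J_j$, set
\[
 s_u^k=S_k(J_j\cap[1,u])-S_k(J_j\cap[1,u-1]).
\]
This variable is $\cF_{u-1}$-measurable. It is the positive part of the difference between $\psi_k(u)$ and the $4^k$th largest earlier value on $J_j$. That earlier value is at most $4^{-k}S_k(J_j)$, so
\begin{equation}\label{eq:record}
 \psi_k(u)\le4^{-k}S_k(J_j)+s_u^k .
\end{equation}
We multiply by $\delta_u$, take $k=k_u$, and sum the two terms separately.

For the first term, the times $u\in J_j$ with $k_u=j$ have total increment at most $2^{j+1}$. They contribute at most $2\cdot2^{-j}S_j(J_j)$. At most one time in $J_j$ has $k_u>j$; call this level $k(j)$. That time contributes at most $2\cdot2^{-k(j)}S_{k(j)}(J_j)$. The map $j\mapsto k(j)$ is strictly increasing on its domain. Two applications of Lemma~\ref{lem:max} bound the total by $K\bn w$ on every path.

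For the second term, we claim that on $\{u\in J_j\}$, for all $m\ge0$,
\[
 \E[\delta_u\one\{k_u=j+m\}\mid\cF_{u-1}]\le K\,2^{-(j+m)}\,2^{-(p-2)m}.
\]
For $m\le1$, this follows from $\E[\delta_u\mid\cF_{u-1}]\le G^2/b_{u-1}\le K2^{-j}$. For $m\ge2$, the event forces $\|g_u\|\ge\delta_u\ge2^{j+m-1}$, so the left side is at most $G^p2^{-(p-1)(j+m-1)}$. Since $s_u^k$ is predictable and sums over $J_j$ to $S_k(J_j)$,
\[
 \E\sum_u\delta_us_u^{k_u}\le K\sum_{m\ge0}2^{-(p-2)m}\,\E\sum_j2^{-(j+m)}S_{j+m}(J_j).
\]
Lemma~\ref{lem:max} bounds each inner sum by $K\bn w$, and the outer series converges.
\end{proof}

Lemmas~\ref{lem:sun} and~\ref{lem:jump} prove the upper bound in \eqref{eq:dual}.

\subsection{One random schedule for all times}
\begin{proof}[Proof of Theorem~\ref{thm:main}, part~1]
Let $\mathcal P$ be the set of profiles, viewed inside the compact product space $\{0,1,\frac12,\frac13,\dots\}^{\mathbb N}$. A sequence belongs to $\mathcal P$ exactly when the following holds for all $s<t$ with $\varphi(s)=1/n$ and $\varphi(t)=1/n'$: we have $n\le n'$, and if $n=n'$, then $t-s<n$ and $\varphi=1/n$ on $[s,t]$. Each value $1/n$ is isolated, so each violation is an open condition. Hence $\mathcal P$ is compact.

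Fix an instance and $T$, and let $K$ be the constant in \eqref{eq:dual}. The convex hull $\mathcal C_T$ of the restrictions of profiles to $[1,T]$ is compact. Suppose that $(F_1,\dots,F_T)$ lies outside the closed convex set $K\mathcal C_T-\mathbb R_+^T$. A separating functional is then a weight with $\sum_tw_tF_t>K\bn w$, which is impossible. So some probability measure $\mu_T$ on $\mathcal P$ satisfies $F_t\le K\int\varphi(t)\,d\mu_T$ for $t\le T$. Any weak subsequential limit of $(\mu_T)$ satisfies this for all $t$.
\end{proof}

\subsection{Realizing a schedule}
\begin{proof}[Proof of Theorem~\ref{thm:main}, part~2]
Let $\kappa=\min\{L,b_0/(4\eta),\sigma/D\}$ and $\gamma=\kappa D/2$. Take the Huber function with $f(0)=0$ and
\[
 f'(x)=\max\{-\gamma,\min\{\kappa x,\gamma\}\},
\]
and start at $x_1=D/2$. This function is convex and $L$-smooth, and $f(x)\ge\kappa x^2/4$ for $|x|\le D$.

First fix a deterministic schedule. For a time $u$, let $t(u)$ be the first burst time after $u$, and let $n(u)$ be its label. Call $u$ \emph{active} if $t(u)$ exists and $t(u)-u\le n(u)$, and \emph{idle} otherwise. At an idle time, return $g_u=f'(x_u)$. At an active time, return $g_u=\pm\gamma$ with probabilities $\frac12(1\pm f'(x_u)/\gamma)$.

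This oracle is unbiased, and $|\xi_u|\le2\gamma\le\sigma$. Each step has length at most $\eta\gamma/b_0\le D/8$. When $|x_u|\ge D/2$, both rules return $f'(x_u)$ and the step points inward. Thus $|x_u|\le D$ on all paths.

\emph{The accumulator.} Let $k_u$ count the active times up to $u$, and set $a_u=(b_0^2+\gamma^2k_u)^{1/2}\le b_u$. Labels are nondecreasing, and at most $2n-1$ active times have label $n$. Hence $k_u\le n(u)^2$ at active times.

If $u-1$ is idle and $u$ is active, then $u$ is not a burst time and $t(u)-u=n(u)$. So an idle stretch that ends is followed by $n$ consecutive active steps leading to the first point of some $I_n$. Different stretches give different labels $n$. If $r$ idle stretches precede an active time $u$, it follows that $k_u\ge r(r-1)/2$.

During an idle stretch, the iterate moves monotonically toward zero, and $\delta_u\le\gamma|x_{u+1}-x_u|/\eta$ by \eqref{eq:delta}. The stretch thus adds at most $\gamma D/\eta$ to the accumulator. Since $b\mapsto(b^2+\gamma^2)^{1/2}$ is increasing and $1$-Lipschitz, at active times we have
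\[
 a_u\le b_u\le a_u+r\gamma D/\eta\le Ka_u,\qquad a_u\le Kn(u).
\]

\emph{The error.} Put $V_u=\E[x_u^2]$ and $\theta_u=2\eta\kappa/a_u\le1/2$. At an active time, $b_u$ is $\cF_{u-1}$-measurable. Using $xf'(x)\le\kappa x^2$, we get constants $c_1,c_2>0$ such that
\[
 V_{u+1}=\E\Bigl[x_u^2-\frac{2\eta x_uf'(x_u)}{b_u}+\frac{\eta^2\gamma^2}{b_u^2}\Bigr]\ge(1-\theta_u)V_u+c_1\theta_u^2,\qquad\theta_u\ge\frac{c_2}{n(u)}.
\]
Let $c_3=\min\{c_1c_2(1-e^{-c_2}),D^2/4\}$. The recursion has two consequences. After $n$ consecutive active steps with label $n$, the second moment is at least $c_3/n$. Also, an active step with label at most $n$ preserves the bound $V_u\ge c_3/n$.

Now let $t\in I_n$. If $t=1$, then $V_t\ge c_3$. Otherwise $t-1$ is active, and we consider the maximal run of active times containing it. If the run starts at time $1$, use $V_1\ge c_3$ and the second consequence. If it follows an idle stretch, it begins with $n'$ steps of some label $n'\le n$, completed by time $t$, and we use both consequences. In all cases, $F_t\ge\kappa c_3/(4n)$.

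For a random schedule, the oracle draws the schedule once and then follows it. The conditional mean given the schedule and the past is $f'(x_u)$, so the tower property gives unbiasedness for $(\cF_t)$. Averaging the bound over the schedule proves part~2. Deterministic schedules give the lower bound in \eqref{eq:dual}.
\end{proof}

\section{Proof of Theorem~\ref{thm:sorted}}\label{app:sorted}
We isolate the sorting step, since Appendix~\ref{app:free} uses it again. Fix $T$, set $F_0=0$, and let $\mu_j$ be the mean of the $j$ largest numbers among $F_1,\dots,F_T$.

\begin{lemma}\label{lem:sort}
Let $a_0,\dots,a_T\ge0$ satisfy $\sum_{u=s+1}^t(F_u-F_s)\le\sum_{u=s}^ta_u$ for all $0\le s<t\le T$. Fix $k\le T$. Let $(A_j)_{j\ge k}$ be nondecreasing, with $a_0+\sum_{u\in E}a_u\le A_j$ whenever $E\subseteq[1,T]$ and $|E|\le2j$. Then
\[
 \mu_k\le\sum_{j\ge k}\frac{A_j}{j(j+1)}.
\]
\end{lemma}
\begin{proof}
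For $k\le j\le T$, let $\lambda_j$ be the $(j+1)$st largest value, with $\lambda_T=0$. Split the times of the $j$ largest values into maximal intervals $(s,t]$. Each has $F_s\le\lambda_j$. The intervals $[s,t]$ are disjoint and contain at most $2j$ times in total. Summing the hypothesis over them gives $j(\mu_j-\lambda_j)\le A_j$. Hence, for $j<T$,
\[
 \mu_j-\mu_{j+1}=\frac{\mu_j-\lambda_j}{j+1}\le\frac{A_j}{j(j+1)},\qquad\text{and}\qquad\mu_T\le\frac{A_T}T\le\sum_{j\ge T}\frac{A_j}{j(j+1)}.
\]
Adding these inequalities proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sorted}]
Choose $T\ge\max S$ and put $x_0=x^\star$. For any $z$, the update gives
\[
 \langle g_{u,i},x_{u,i}-z_i\rangle=\frac{b_{u,i}}{2\eta}\bigl(\|x_{u,i}-z_i\|^2-\|x_{u+1,i}-z_i\|^2\bigr)+\frac{\eta\|g_{u,i}\|^2}{2b_{u,i}}.
\]
Take $z=x_s$, sum by parts over $\max\{s,1\}\le u\le t$, and apply \eqref{eq:delta}. The vector $x_u-x_s$ is bounded and $\cF_{u-1}$-measurable. Unbiasedness and convexity therefore give
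\begin{equation}\label{eq:regret}
 \sum_{u=s+1}^t(F_u-F_s)\le\one\{s=0\}\frac{b_0\|x_1-x^\star\|^2}{2\eta}+\sum_i\sum_{u=\max\{s,1\}}^t\E\Bigl[\Bigl(\frac{\|x_{u,i}-x_{s,i}\|^2}{2\eta}+\eta\Bigr)\delta_{u,i}\Bigr].
\end{equation}
Thus Lemma~\ref{lem:sort} applies with $a_0=\Gamma\beta_0$ and $a_u=\sum_i\Gamma_i\E[\delta_{u,i}]$.

Let $E\subseteq[1,T]$ with $|E|\le2j$ and $j\ge k$. By concavity of the square root, deleting $b_0$ and all gradients outside $E$ can only increase the increments at times in $E$. Hence
\begin{equation}\label{eq:subset}
 \sum_{u\in E}\delta_{u,i}\le\Bigl(\sum_{u\in E}\|g_{u,i}\|^2\Bigr)^{1/2}.
\end{equation}
Also $\sum_{u\in E}F_u\le2j\mu_k$, so $\sum_{u\in E}\E\|g_u\|^2\le2j(Q\mu_k+C)$. By Cauchy--Schwarz over the groups and Jensen's inequality, we may take
\[
 A_j=\Gamma\beta_0+\Gamma\sqrt{2j(Q\mu_k+C)}.
\]
Since $1/(\sqrt j\,(j+1))\le2/\sqrt j-2/\sqrt{j+1}$, the lemma yields
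\[
 \mu_k\le\frac{\Gamma\beta_0}k+\Gamma\sqrt{\frac{8(Q\mu_k+C)}k}\le\frac{\Gamma\beta_0}k+\frac{\mu_k}2+\frac{4\Gamma^2Q}k+\Gamma\sqrt{\frac{8C}k}.
\]
Rearranging proves \eqref{eq:sorted}. If $k$ errors exceed $\varepsilon$, one of the two terms in \eqref{eq:sorted} exceeds $\varepsilon/2$, which gives \eqref{eq:count}.
\end{proof}

\section{Proof of Theorem~\ref{thm:check}}\label{app:check}
\begin{proof}
If $w$ is the law of $\theta$, then $\E[\Delta_\theta]=\sum_tw_tF_t$. By \eqref{eq:dual}, we only need to estimate $\bn w$.

For the upper bound, let $h=\lfloor T/m\rfloor$ and $S=\{h,2h,\dots,mh\}$. A burst $I_n$ contains at most $1+n/h$ points of $S$. With $N=\min\{m,\lceil\sqrt{mh}\rceil\}$, every schedule satisfies
\[
 \sum_n\frac{|S\cap I_n|}n\le\sum_{n\le N}\Bigl(\frac1n+\frac1h\Bigr)+\frac mN\le H_m+1+3\sqrt{\frac mh}.
\]
Divide by $m$ and use $mh\ge T/2$.

For the lower bound, the schedule with no gaps gives $\bn w\ge1/(2\sqrt T)$. Next let $t_1<\dots<t_m$ contain the support of $w$. Draw $r$ uniformly from $\{1-m,\dots,m-1\}$. Set $I_n=\{t_{n+r}\}$ when $1\le n+r\le m$, and leave the other bursts empty. Each $t_j$ receives each label $n\le m$ with probability $1/(2m-1)$. Hence $\bn w\ge H_m/(2m-1)$.
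\end{proof}

\section{Proof of Theorem~\ref{thm:variance}}\label{app:variance}
\begin{proof}
Let $w_t^T=(T+1-t)^{-1/2}$ for $t\le T$, and $w_t^T=0$ afterward. In any schedule, the $k$th burst time has a label $n$ with $k\le n(n+1)/2\le n^2$. If $m$ burst times lie in $[1,T]$, the $k$th has weight at most $(m+1-k)^{-1/2}$. Therefore
\[
 \bn{w^T}\le\sup_m\sum_{k=1}^m\frac1{\sqrt{k(m+1-k)}}\le4.
\]

Take $f(x)=\kappa x^2/2$ with $\kappa=\min\{L,b_0/(2\eta)\}$, and $x_1=0$. For $1\le r<T$, put $\pi_r=1/(2rH_T)$ and $G_r=\sigma/\sqrt{\pi_r}$. At time $T-r$, if no pulse has occurred yet, let the noise be $\pm G_r$ with probability $\pi_r/2$ each. In all other cases the noise is zero. This oracle is unbiased with conditional variance at most $\sigma^2$. A pulse moves the iterate by at most $\eta$, and all later steps contract. So the instance belongs to $\cI_2$.

Since $\sum_r\pi_r\le1/2$, the pulse occurs at time $u=T-r$ with probability at least $\pi_r/2$. For large $T$ we have $G_r\ge b_0$, and then $|x_{u+1}|\ge\eta/2$ on this event. Later steps multiply $|x_t|$ by at least $1-\eta\kappa/G_r$. By Bernoulli's inequality, $|x_{u+j}|\ge\eta/4$ for $1\le j\le1+G_r/(2\eta\kappa)$. If $r\ge H_T$, at least $c\sqrt{rH_T}$ of these times lie in $(u,T]$, and each has weight at least $r^{-1/2}$. Hence, for large $T$,
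\[
 \sum_tw_t^TF_t\ge c\sum_{H_T\le r<T}\frac{\sqrt{H_T}}{rH_T}\ge c\sqrt{\log T}.
\]
Finally, let the oracle first draw $j\ge1$ with probability $2^{-j}$, and then run this construction with $T_j=\lceil\exp(16^j)\rceil$. This is one instance in $\cI_2$, and $\sum_tw_t^{T_j}F_t\ge c\,2^j$ for all large $j$.
\end{proof}

\section{Proof of Theorem~\ref{thm:free}}\label{app:free}
\begin{proof}
Fix $T\ge\max S$, and write $z_u=x_u-x^\star$ and $R_u=\max_{v\le u}\|z_v\|$. Since $R_u\le D+\eta u$, all expectations below are finite.

\emph{Distance at a given accumulator level.} For $\beta\ge2$, let $\tau$ be the smaller of $T$ and the first $u$ with $b_u>\beta b_0$. Put $R=R(\beta)=R_\tau$. We show that
\begin{equation}\label{eq:radius}
 \E\bigl[(1+R(\beta))^4\bigr]\le K\log^2\beta .
\end{equation}
For $u<\tau$, the inequality $\langle\nabla f(x_u),z_u\rangle\ge0$ gives
\[
 \|z_{u+1}\|^2\le\|z_u\|^2-\frac{2\eta\langle\xi_u,z_u\rangle}{b_{u-1}}+2\eta\sigma R\Bigl(\frac1{b_{u-1}}-\frac1{b_u}\Bigr)+\frac{\eta^2\|g_u\|^2}{b_u^2}.
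\]
Also $\sum_{u<\tau}\|g_u\|^2/b_u^2\le2\log\beta$. Let $Y_v=\sum_{u\le\min\{v,\tau\}}\langle\xi_u,z_u\rangle/b_{u-1}$, which is a martingale. Summing and absorbing the term linear in $R$, we obtain
\begin{equation}\label{eq:RY}
 R^2\le K\log\beta+K\max_v|Y_v|.
\end{equation}
Define
\[
 X_u=\one\{u\le\tau\}\frac{\min\{\|g_u\|^2,9\sigma^2\}}{b_{u-1}^2},\qquad\nu_u=\E[X_u\mid\cF_{u-1}],\qquad V=\sum_u\nu_u.
\]
Since $X_u\le(1+9\sigma^2/b_0^2)\|g_u\|^2/b_u^2$, we have $\sum_uX_u\le\Lambda:=K\log\beta$ on every path. Conditioning gives
\[
 \E[V^2]\le2\,\E\sum_u\nu_u\sum_{v\ge u}X_v\le2\Lambda\,\E[V]\le2\Lambda^2.
\]
Moreover, $\E[\|\xi_u\|^2\mid\cF_{u-1}]\le b_{u-1}^2\nu_u$ on $\{u\le\tau\}$. Indeed, if $\|\nabla f(x_u)\|\le2\sigma$, the truncation is inactive and the variance is at most the second moment. Otherwise $\|g_u\|\ge\sigma\ge\|\xi_u\|$. Doob's inequality now gives $\E[\max_vY_v^2]\le4\E[R^2V]$. Squaring \eqref{eq:RY} and applying Cauchy--Schwarz yields
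\[
 \E[R^4]\le K\log^2\beta+K(\E[R^4])^{1/2}\log\beta,
\]
which implies \eqref{eq:radius}.

\emph{Sorting.} Inequality \eqref{eq:regret} remains valid. So Lemma~\ref{lem:sort} applies with $a_0=b_0D^2/(2\eta)$ and $a_u=\E[(2R_u^2/\eta+\eta)\delta_u]$. Let $E\subseteq[1,T]$ with $|E|\le2j$ and $j\ge k$. We split $\sum_{u\in E}a_u$ according to the value of $b_{u-1}$.

When $b_{u-1}\le2jb_0$, we have $R_u\le R(2j)$. By \eqref{eq:subset}, \eqref{eq:radius}, and Cauchy--Schwarz, this part is at most
\[
 K\,\E\Bigl[(1+R(2j))^2\Bigl(\sum_{u\in E}\|g_u\|^2\Bigr)^{1/2}\Bigr]\le K\log(2j)\sqrt{2j(2L\mu_k+\sigma^2)}.
\]
When $2^rjb_0<b_{u-1}\le2^{r+1}jb_0$ for some $r\ge1$, we have $R_u\le R(2^{r+1}j)$ and $\delta_u\le(\sigma+LR_u)^2/(2^rjb_0)$. These parts total at most
\[
 K|E|\sum_{r\ge1}\frac{\log^2(2^{r+1}j)}{2^rj}\le K\log^2(2j).
\]
We may therefore take $A_j=K\sqrt{j(1+\mu_k)}\,\log2j$. The lemma gives $\mu_k\le K\varepsilon_k\sqrt{1+\mu_k}$, where $\varepsilon_k=\log(2k)/\sqrt k$. Since $(\varepsilon_k)$ is bounded, it follows that $\mu_k\le K\varepsilon_k$. No constant depends on $T$.
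\end{proof}

\end{document}
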